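# The Price of a Single Loop in Online Alternating Direction Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

The online alternating direction method (OADM) replaces an inner optimization loop by one pass per round and keeps $O(\sqrt T)$ regret. We show that this saving has a polynomial cost when the losses change slowly, and we determine the cost up to absolute constants. For every sequence of bounds on the change between consecutive losses, and every number of passes per round, we find the dimension-free minimax regret of feasible decisions. Under gradient variation $V$, the minimax regret with one pass per round is $\Theta(V^{1/8}T^{3/8})$, against $\Theta(\sqrt V)$ with a double loop. For a loss that never changes it is $\Theta(\sqrt{\log T})$, against $\Theta(1)$. The lower bound holds for all randomized algorithms that access the problem through its ADM subproblems. An anchored variant of OADM attains it.

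## 1. Introduction

Online convex optimization has worst-case regret of order $\sqrt T$ (Zinkevich, 2003), but much less is possible when consecutive losses are similar. For smooth losses, optimistic methods replace $T$ by the gradient variation (Chiang et al., 2012; Rakhlin & Sridharan, 2013). For non-smooth losses, implicit updates give constant regret when the temporal variability is bounded (Campolongo & Orabona, 2020). An implicit update solves a proximal problem for the whole objective. If the objective has two non-smooth parts, this generally takes an inner loop.

Wang & Banerjee (2012) introduced OADM to remove such inner loops. It applies to

$$\min_{x,z}\ \sum_{t=1}^T \big(f_t(x)+g(z)\big)\quad\text{s.t.}\quad Ax+Bz=c, \tag{1}$$

and solves one subproblem for $f_t$ and one for $g$ in each round. Two of their results lie at opposite extremes. For a fixed loss, their Theorem 1 bounds the cumulative objective gap by a constant, but at infeasible points. For arbitrary losses and invertible $A$, their Theorem 5 gives feasible decisions with regret $O(\sqrt T)$.

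This paper asks how far the second result can be moved toward the first. Can a single loop play feasibly and benefit from slowly changing losses as much as a double loop does?

It cannot. We give one formula for the minimax regret, valid for every pattern of change. The table shows four special cases, with Lipschitz constant and radius equal to one. Here $\varepsilon_t$ bounds the Lipschitz constant of $f_t-f_{t-1}$. The feasible regret bound of Wang & Banerjee is $O(\sqrt T)$ in every row.

| Losses | Unlimited passes | One pass per round |
|---|---|---|
| Fixed | $\Theta(1)$ | $\Theta(\sqrt{\log T})$ |
| Fixed on each of $S$ intervals | $\Theta(\sqrt S)$ | $\Theta(\sqrt{S\log(eT/S)})$ |
| $\varepsilon_t\le\varepsilon$ for $t\ge2$, with $1/T\le\varepsilon\le1$ | $\Theta(1+\varepsilon\sqrt T)$ | $\Theta(\varepsilon^{1/4}\sqrt T)$ |
| $\sum_{t\ge2}\varepsilon_t^2\le V$, with $1\le V\le T$ | $\Theta(\sqrt V)$ | $\Theta(V^{1/8}T^{3/8})$ |

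Section 2 defines the model. Section 3 states the lower bounds, and Section 4 gives the matching algorithm. Section 5 derives the rates in the table, Section 6 compares them with earlier work, and Section 7 concludes. All proofs are in the appendices.

## 2. Online ADM with a Budget of Passes

We take $A=I$, $B=-I$, $c=0$ and return to general invertible $A$ in Section 4. In round $t$ the learner chooses $Z_t\in\mathbb R^n$, plays the feasible pair $x=z=Z_t$, and pays $h_t(Z_t)$, where $h_t=f_t+g$. For $T\ge2$, the regret is

$$R(T)=\sum_{t=1}^T h_t(Z_t)-\min_{\|u\|\le D}\sum_{t=1}^T h_t(u). \tag{2}$$

This is the regret $R_2$ of Wang & Banerjee, with the comparator radius made explicit. All norms are Euclidean. Our assumptions are:

(A1) Each $f_t:\mathbb R^n\to\mathbb R$ is convex and $G$-Lipschitz.

(A2) $g$ is closed and convex, may take the value $+\infty$, and satisfies $g\ge g(0)=0$.

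(A3) $f_t-f_{t-1}$ is $\varepsilon_t$-Lipschitz, where $f_0=0$, $\varepsilon_1=G$ and $0\le\varepsilon_t\le2G$. The number $\varepsilon_t$ is revealed after $Z_t$ is chosen.

Assumption (A3) always holds with $\varepsilon_t=2G$ for $t\ge2$. We call $(\varepsilon_t)$ the *drift profile*.

A *call* specifies a function $F\in\{g,f_1,\dots,f_t\}$, a point $v$ and a penalty $\rho>0$. It returns

$$x=\operatorname*{argmin}_{x'}\ F(x')+\frac\rho2\|x'-v\|^2$$

together with $F(x)$. Each ADM subproblem is one call. A *$q$-pass algorithm* accesses the functions only through calls, and makes at most $3q$ of them between choosing $Z_t$ and $Z_{t+1}$. Its memory, randomization and other computation are unrestricted. OADM makes two calls per round, so it is a one-pass algorithm.

The minimax regret depends on how far back one must look to see appreciable drift. Define

$$\tau_t=\min\{\tau\in\{1,\dots,t\}:\ q\tau(\varepsilon_{t-\tau+1}+\dots+\varepsilon_t)\ge G\}, \tag{3}$$

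which exists because $\varepsilon_1=G$. Put

$$V=\sum_{t=1}^T\varepsilon_t^2,\qquad H=\sum_{t=1}^T\frac1{\tau_t},\qquad W=\sqrt{V+\frac{G^2H}{q^2}}. \tag{4}$$

Theorems 1–3 together show that **the dimension-free minimax regret is $\Theta(DW)$ for every drift profile and every $q$**. All constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.

## 3. Regret Lower Bounds

Both lower bounds hold even if the learner knows the whole profile in advance. In the hard instances, the loss sequence is fixed before play and $f_t-f_{t-1}$ is affine for $t\ge2$. The function $g$ is the indicator of a subset of the ball of radius $D$, so (2) is the regret against all feasible points.

### 3.1. The Cost of Unknown Losses

The first term of $W$ is unavoidable with any amount of computation. The proof is a version of the standard random-sign argument.

**Theorem 1** *For every drift profile and every randomized algorithm, there is an instance in $\mathbb R^T$ satisfying (A1)–(A3) on which $\mathbb E R(T)\ge D\sqrt V/4$.*

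### 3.2. The Cost of Splitting

The second term comes from accessing $f_t$ and $g$ separately.

**Theorem 2** *For every drift profile and every $q\ge1$ there is a dimension $n$ with the following property. For every randomized $q$-pass algorithm, some instance in $\mathbb R^n$ satisfying (A1)–(A3) gives*

$$\mathbb E R(T)\ \ge\ \frac{GD\sqrt H}{3456\,q}. \tag{5}$$

The construction hides many chains of inequalities, whose links alternate between $f_t$ and $g$. Following a chain of length $qK$ takes about $K$ rounds. A linear term of slope only about $G/(qK)$ makes it costly not to have followed the chain.

Under drift $\varepsilon$ per round, such a slope can be built in $K\approx\sqrt{G/(q\varepsilon)}$ rounds. The adversary can therefore pose a new hard problem every $K$ rounds, long before the loss has changed by a constant fraction. One comparator solves all these problems at once.

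The theorem also constrains algorithms that play infeasible pairs $(x_t,z_t)$. Since $f_t(z_t)\le f_t(x_t)+G\|x_t-z_t\|$, their objective regret plus $G\sum_t\|x_t-z_t\|$ obeys (5).

## 4. Anchored Online ADM

The algorithm runs $q$ passes in each round. Passes are numbered consecutively, and $t(i)=\lceil i/q\rceil$ is the round of pass $i$. Let $\tilde\varepsilon_i=\varepsilon_{t(i)}$ if $i$ is the first pass of its round, and $\tilde\varepsilon_i=0$ otherwise. Starting from $M_0=8q$, define an averaging horizon $M_i$ and a weight $\alpha_i$ by

$$\frac1{M_i}=\min\Big\{\frac1{8q},\ \frac1{M_{i-1}+1}+\frac{\tilde\varepsilon_i}{G}\Big\},\qquad \alpha_i=\frac4{M_i}. \tag{6}$$

The horizon grows by one per pass while the loss is unchanged, and drift shortens it.

Fix $\rho>0$ and set $a_1,p_0,y_0,\bar z_0,\bar y_0,Z_1,Y_1$ to zero. After $Z_t$ is played, each pass $i$ of round $t$ computes

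$$v_i=a_i-(M_i-4)p_{i-1}, \tag{7}$$

$$z_i=\operatorname*{argmin}_z\ g(z)+\langle y_{i-1},z-v_i\rangle+\frac\rho2\|z-v_i\|^2, \tag{8}$$

$$x_i=\operatorname*{argmin}_x\ f_t(x)+\langle y_{i-1},z_i-x\rangle+\frac\rho2\|z_i-x\|^2, \tag{9}$$

$$y_i=y_{i-1}+\rho(z_i-x_i), \tag{10}$$

$$\xi_i=\operatorname*{argmin}_\xi\ f_t(\xi)-\langle Y_t,\xi\rangle+\frac{2\rho}{M_i}\|\xi-a_i\|^2, \tag{11}$$

$$p_i=\frac{a_i-x_i}{M_i},\qquad d_i=\frac{a_i-\xi_i}{M_i},\qquad a_{i+1}=a_i-p_i-d_i, \tag{12}$$

$$(\bar z_i,\bar y_i)=(1-\alpha_i)(\bar z_{i-1},\bar y_{i-1})+\alpha_i(z_i,y_i). \tag{13}$$

The pair $(Z_{t+1},Y_{t+1})$ is the mean of $(\bar z_i,\bar y_i)$ over the passes of round $t$. Each pass makes three calls, and the algorithm stores a constant number of vectors.

Steps (8)–(10) are an ordinary ADM pass, started from a point that is pulled toward the anchor $a_i$. Averaging over about $M_i$ passes reduces the cost of feasibility. The average was computed from old losses, however, so step (11) finds a correction $d_i$ that accounts for the current one.

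**Theorem 3** *Under (A1)–(A3), there is an absolute constant $C$ such that, for every $\rho>0$, the algorithm (6)–(13) satisfies*

$$R(T)\le \frac{2\rho D^2}{q}+\frac{CqW^2}{\rho}. \tag{14}$$

*If $\overline W\ge W$ and $\rho=q\overline W/D$, then $R(T)=O(D\overline W)$.*

The algorithm needs no advance knowledge of when the drift occurs. It also needs no smoothness and no bound on the subgradients of $g$.

The bound extends to (1) with invertible $A$, provided the subproblems have solutions. Apply the algorithm to

$$\tilde f_t(v)=f_t(A^{-1}(v+c)),\qquad \tilde g(v)=\inf\{g(z):-Bz=v\}.$$

Calls to these functions are exactly the two ADM subproblems of (1). The learner plays the corresponding average of the $z$-solutions and recovers $x$ from the constraint. The proof is unchanged, with $G$ and $\varepsilon_t$ multiplied by $\|A^{-1}\|$ and $D$ by $\|B\|$. Since $W=O(G\sqrt T)$ always, this recovers the objective bound in Theorem 5 of Wang & Banerjee up to a constant.

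## 5. Minimax Regret in Special Cases

### 5.1. Fixed and Switching Losses

**Corollary 1** *Suppose the horizon consists of at most $S\le T$ intervals on each of which the loss is fixed, and changes are announced as in (A3). The minimax regret of $q$-pass algorithms is*

$$\Theta\Big(GD\sqrt S\,\Big(1+\frac{\sqrt{\log(eT/S)}}{q}\Big)\Big).$$

The case $S=1$ concerns batch optimization. It shows that the constant cumulative gap in Theorem 1 of Wang & Banerjee has no counterpart for feasible points. The optimal growth is $\sqrt{\log T}$, which is smaller than the $\log T$ obtained by summing the optimal $O(1/t)$ rate.

### 5.2. Slowly Drifting Losses

**Corollary 2** *(a) If $\varepsilon_t=\varepsilon$ for all $t\ge2$, the minimax regret of $q$-pass algorithms is*

$$\Theta\Big(GD+\frac{GD}{q}\sqrt{\log T}+D\big(\varepsilon+\varepsilon^{1/4}(G/q)^{3/4}\big)\sqrt T\Big).$$

*(b) Over all profiles with $\sum_{t\ge2}\varepsilon_t^2\le\overline V$, where $G^2\le\overline V\le G^2T$, it is*

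$$\Theta\Big(D\,\overline V^{1/2}+D\,(G/q)^{3/4}\,\overline V^{1/8}\,T^{3/8}\Big).$$

Thus order $G\sqrt{T/\overline V}$ passes per round are necessary and sufficient to reach the double-loop rate $D\overline V^{1/2}$. With bounded variation, constant regret requires order $\sqrt T$ passes per round.

## 6. Connections to Related Work

**Online ADM.** Later analyses retain $O(\sqrt T)$ objective regret for general convex losses (Wang & Banerjee, 2013; Zhang et al., 2019). Work on time-varying splitting methods, such as Simonetto (2017), studies how well the iterates track a moving solution, which is a different criterion from (2).

**Variation bounds.** The bounds of Chiang et al. (2012) and Rakhlin & Sridharan (2013) use smoothness to exploit slow change. Their idea of predicting the next loss and then correcting the prediction underlies (11)–(12). Zattoni Scroccaro et al. (2022) extend optimism to composite losses, treating the non-smooth component as a whole.

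Campolongo & Orabona (2020) obtain constant regret under bounded temporal variability by solving the proximal problem for $h_t$ exactly. With $\varepsilon=G/T$, our hard instances have temporal variability $O(GD)$ after normalizing $f_t(0)=0$. Yet they force regret $\Omega(GDT^{1/4})$ on one-pass algorithms. That guarantee therefore cannot survive splitting.

**Batch complexity.** Averaged ADM iterates converge at rate $O(1/k)$ (Wang & Banerjee, 2012; He & Yuan, 2012). The same rate holds at feasible points when one function is Lipschitz (Davis & Yin, 2016). Our upper bound uses the telescoping of residuals behind these results. Pulling iterates toward an anchor goes back to Halpern (1967).

Woodworth & Srebro (2016) proved the matching $\Omega(1/k)$ lower bound for proximal oracles. We borrow their technique of alternating chains with slack along random orthogonal directions. Online-to-batch conversion of their bound gives only $R(T)=\Omega(GD/q)$. What is new in Theorem 2 is the activation of chains by small linear terms, scheduled at all time scales within a prescribed drift profile.

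**Online oracle budgets.** Aggarwal (2026) and Sinha (2026) prove sharp regret lower bounds for budgets of linear optimization calls. Aggarwal also uses fresh directions in successive phases with a common minimizer. Those results concern a different oracle and unrestricted losses. In our model the worst-case rate is $\sqrt T$ for every budget, and the separation appears only when the drift is limited.

## 7. Conclusions

With $q$ passes per round, the minimax regret of feasible online splitting is $\Theta(D\sqrt{V+G^2H/q^2})$. A single loop loses only a constant factor on arbitrary losses, a factor $\sqrt{\log T}$ on a fixed loss, and a polynomial factor on slowly drifting losses. The lower bound is an oracle bound in high dimension, and we have not optimized the constants. The rates in fixed dimension, and adaptation to an unknown $W$, are not settled here.

## A. Proofs of the Lower Bounds

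In both proofs we draw a random instance and bound the expected regret. Averaging then gives a fixed instance.

### A.1. Proof of Theorem 1

Let $w_s=D\varepsilon_s/\sqrt V$, and let $g$ be the indicator of the box $\{x\in\mathbb R^T:|x_s|\le w_s\text{ for all }s\}$. Draw independent uniform signs $\sigma_s$ and set

$$f_t(x)=\sum_{s\le t}c_s(t)\,(w_s-\sigma_sx_s).$$

The weights are deterministic and nonnegative. In round $t$, set $c_t(t)=\varepsilon_t/4$ and remove a total of $\varepsilon_t/4$ from the older weights, or all of them if their sum is smaller. The total weight never exceeds $\max_s\varepsilon_s/4\le G/2$. The weights change by at most $\varepsilon_t/2$ in $\ell_1$ norm. Hence (A1)–(A3) hold.

The point $(\sigma_sw_s)_s$ has norm $D$ and zero loss in every round. Every term of $f_t$ is nonnegative on the box, and $Z_t$ is independent of $\sigma_t$. So $\mathbb E h_t(Z_t)\ge\varepsilon_tw_t/4$. Summing gives $D\sqrt V/4$. ∎

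### A.2. Proof of Theorem 2

**Step 1: time scales.** Set $\varepsilon_t=0$ for $t>T$, and write $\varepsilon(I)=\sum_{t\in I}\varepsilon_t$. A dyadic interval has the form $I=\{(k-1)K+1,\dots,kK\}$, where $k\ge1$ and $K\in\{1,2,4,\dots\}$. Let $I^+$ be the next interval of the same length. Call $I$ *saturated* if $q|I|\varepsilon(I)\ge G$.

Let $\mathcal I$ be the family of saturated dyadic intervals with $I^+\subseteq[1,T]$, and let $N=|\mathcal I|$. We claim that

$$H\le72N. \tag{15}$$

For each $t$, choose a power of two $K$ with $2\tau_t\le K<4\tau_t$. The window of length $\tau_t$ in (3) meets at most two dyadic intervals of length $K$. One of them, $I$, has $\varepsilon(I)\ge G/(2q\tau_t)$. It is saturated and satisfies $t\in I\cup I^+$. Charge $1/\tau_t<4/K$ to $I$. Each interval receives a total charge of at most $8$.

Let $L=\lfloor\log_2T\rfloor\ge1$. At most $L+3$ lengths occur. For each length, at most two charged intervals fail to satisfy $I^+\subseteq[1,T]$. Also $N\ge L$, because $[1,2^j]\in\mathcal I$ for $0\le j<L$. Thus $H\le8(N+2(L+3))\le72N$.

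**Step 2: weights.** For $I\in\mathcal I$, put $m_I=6q|I|$ and $C_I=G/(6m_I)$. Until the end of $I^+$, define

$$c_I(t)=C_I\,\frac{\varepsilon(I\cap[1,t])}{\varepsilon(I)}.$$

This weight is zero before $I$ and equals $C_I$ throughout $I^+$. After $I^+$, we call $I$ *retired*.

The intervals containing $t$ are nested. Along them, $q|I|\varepsilon(I)$ starts at $G$ or more and at least doubles at each step. So the total increase of the weights in round $t$ is

$$\sum_{I\in\mathcal I,\ I\ni t}\frac{G\varepsilon_t}{36q|I|\varepsilon(I)}\le\frac{\varepsilon_t}{18}.$$

In that round, remove the same total amount from the retired weights by any fixed rule that keeps them nonnegative. If their sum is smaller, set them all to zero.

After each round, either the total weight is unchanged, or only intervals with $t\in I\cup I^+$ carry weight. There are at most two such intervals of each length. By induction,

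$$\sum_Ic_I(t)\le G/9,\qquad \sum_I|c_I(t)-c_I(t-1)|\le\varepsilon_t/9. \tag{16}$$

**Step 3: the instance.** Let $w=D/\sqrt{2N}$. Draw a uniformly random orthonormal family $\{e_{I,k}:I\in\mathcal I,\ 0\le k\le m_I\}$ in $\mathbb R^n$. Define coordinates

$$\chi_{I,0}(x)=\langle e_{I,0},x\rangle/\sqrt{m_I},\qquad \chi_{I,k}(x)=\langle e_{I,k},x\rangle\quad(k\ge1),$$

and *links*

$$\psi_{I,0}(x)=\langle e_{I,0},x\rangle-w,\qquad \psi_{I,k}(x)=\chi_{I,k-1}(x)-\chi_{I,k}(x)-\frac{w}{4m_I^{3/2}}\quad(1\le k\le m_I).$$

Let $g$ be the indicator of the set on which $\|x\|\le D$ and all links with even $k$ are nonpositive. This set contains $0$. Define

$$\varphi(x)=\Big(\sum_I\sum_{k\text{ odd}}[\psi_{I,k}(x)]_+^2\Big)^{1/2},$$

$$f_t(x)=\frac G6\max\{\varphi(x),\,3(\|x\|-D)\}-\sum_Ic_I(t)\,\psi_{I,0}(x). \tag{17}$$

The odd links have orthogonal gradients of norm at most $\sqrt2$. So $\varphi$ is convex and $\sqrt2$-Lipschitz, with $\varphi(0)=0$. The first term of (17) is therefore $G/2$-Lipschitz, and (16) gives (A1)–(A3).

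Every summand of (17) is nonnegative on the domain of $g$, so $h_t\ge0$. The point

$$u^*=\sum_Iw\Big(e_{I,0}+m_I^{-1/2}\sum_{k=1}^{m_I}e_{I,k}\Big)$$

has norm $D$ and satisfies $h_t(u^*)=0$ for all $t$.

**Step 4: each call advances a chain by at most one link.** By adding dummy calls, assume that there are exactly $3q$ calls per round. Consider the following truncated game.

Each chain has a counter $k_I$, initially $-1$. The counter becomes $0$ just after the decision in the first round of $I$. From then on it increases by one, up to $m_I$, after each query is chosen and before that query is answered. Queries are answered using the functions obtained by deleting all links with $k>k_I$. Call $e_{I,k}$ *released* when $k\le k_I$. Everything the learner has seen is determined by its random seed and the released vectors.

We claim that no vector occurring in a link deleted from the queried function is used to compute the query or its answer. This is clear for unreleased vectors. The only other possibility is $e_{I,k_I}$, when link $k_I+1$ belongs to the queried function. In that case $1\le k_I<m_I$, so the vector was released after the query was chosen. Link $k_I$ has the other parity, so the vector does not occur in the truncated function either. This proves the claim.

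Let $m=\sum_I(m_I+1)$, and consider an answer $x$ and a vector $e$ in one of these deleted links. Condition first on the seed and the vectors released before the query, and then on the new vectors used in the answer. This fixes $x$, while $e$ is uniform on the unit sphere of a subspace of dimension at least $n-m$. By Chebyshev's inequality,

$$\Pr\big(|\langle e,x\rangle|>\theta\|x\|\big)\le\frac1{\theta^2(n-m)},\qquad\text{where }\theta=\min_I\frac{w}{16Dm_I^{3/2}}.$$

The same bound holds when $x$ is a decision and $e$ is unreleased at that time. There are at most $(3q+1)Tm$ pairs $(x,e)$ in all. For $n$ large enough, with probability at least $1/2$ they all satisfy $|\langle e,x\rangle|\le\theta\|x\|$. Call this event $\mathcal E$.

On $\mathcal E$, the queried function and its truncation agree at the answer $x$:

- If $\|x\|\le2D$, every deleted link is nonpositive at $x$, by the choice of $\theta$.
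- If $\|x\|>2D$, the call was to a loss. Since $3(\|x\|-D)\ge\sqrt2\|x\|\ge\varphi(x)$, the deletion does not affect (17) at $x$.

The true function is everywhere at least its truncation. So $x$ also solves the true subproblem, with the same value. By induction over calls, the true and truncated games coincide on $\mathcal E$.

**Step 5: the regret.** Work on $\mathcal E$, and fix $I\in\mathcal I$ and $t\in I^+$. When $Z_t$ is chosen, $k_I\le3q(2|I|-1)<m_I$, so $e_{I,m_I}$ is unreleased. We may assume $g(Z_t)=0$, since otherwise the loss is infinite. Then

$$\chi_{I,m_I}(Z_t)\le\theta D\le \frac{w}{4\sqrt{m_I}}.$$

Put $b=\langle e_{I,0},Z_t\rangle\le w$. The links telescope, giving

$$\sum_{k=1}^{m_I}\psi_{I,k}(Z_t)\ge\frac{b-w/2}{\sqrt{m_I}}.$$

The even links are nonpositive, so Cauchy–Schwarz gives $\varphi(Z_t)\ge[b-w/2]_+/m_I$. Hence

$$h_t(Z_t)\ge C_I\big([b-w/2]_++w-b\big)\ge C_Iw/2.$$

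For fixed $t$, the intervals with $t\in I^+$ have distinct dyadic lengths. The largest of their values $C_I$ is therefore at least half their sum. On $\mathcal E$ we get

$$R(T)\ge\frac w4\sum_I|I|\,C_I=\frac{GNw}{144q}=\frac{GD\sqrt N}{144\sqrt2\,q}.$$

The regret is always nonnegative on this instance. Combining $\Pr(\mathcal E)\ge1/2$ with (15) proves (5). ∎

## B. Proof of the Upper Bound

Multiplying $f_t,g,G,\varepsilon_t,\rho$ and the multipliers by a common factor leaves the decisions unchanged. We use the factor $1/(4\rho)$, so that the penalty is $1/4$, and undo the scaling at the end. By (6),

$$8q\le M_i\le M_{i-1}+1,\qquad \alpha_i\le\frac1{2q}. \tag{18}$$

### B.1. Averaging Weights

Introduce a pass $0$ with $t(0)=0$ and $x_0=z_0=a_0=d_0=0$. Let $\mu_0$ be the point mass at $0$. Obtain $\mu_i$ from $(1-\alpha_i)\mu_{i-1}$ by adding mass $\alpha_i$ at $i$. Expectations below are over the pass index $j$. For example, $\bar z_i=\mathbb E_{\mu_i}z_j$.

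Let $\nu_1=\mu_0$, and for $t\ge2$ let $\nu_t$ be the mean of $\mu_i$ over the passes of round $t-1$. Then $(Z_t,Y_t)=\mathbb E_{\nu_t}(z_j,y_j)$. Since $(1-\frac1{2q})^{2q-2}\ge\frac13$,

$$\nu_{t(i)}\le3\mu_{i-1}\qquad(i\ge1). \tag{19}$$

Write $\pi_{j,i}=\prod_{k=j+1}^i(1-\alpha_k)$. By (18), $M_{i+1}\pi_{j,i+1}\le(M_i-3)\pi_{j,i}$. Telescoping gives

$$\sum_{i\ge j}\pi_{j,i}\le M_j/3. \tag{20}$$

For $2\le j\le i$, we have $\mu_i(j-1)/\mu_i(j)=(M_j-4)/M_{j-1}\le1$. So $\mu_i(1)\le\dots\le\mu_i(i)=\alpha_i$. By (9)–(10), $y_j\in\partial f_{t(j)}(x_j)$. Hence $\|y_j\|\le G$, and also $z_j-x_j=4(y_j-y_{j-1})$ for $j\ge1$. Summation by parts, with $y_0=0$, now gives

$$\sum_{j=1}^i\mu_i(j)\big(\|y_{j-1}\|^2-\|y_j\|^2\big)\le\alpha_iG^2,\qquad \big\|\mathbb E_{\mu_i}(z_j-x_j)\big\|\le8\alpha_iG. \tag{21}$$

### B.2. Drift within the Averaging Window

Let $\Delta_{j,t}=\sum_{s=t(j)+1}^t\varepsilon_s$, so that $f_t-f_{t(j)}$ is $\Delta_{j,t}$-Lipschitz. Put $\delta_i=(\mathbb E_{\mu_{i-1}}\Delta_{j,t(i)}^2)^{1/2}$.

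**Lemma 1** *There are numbers $b_t$ with $\sum_tb_t^2\le289V$ such that every pass $i$ of round $t$ satisfies*

$$\frac1{M_i}\le\frac3{q\tau_t},\qquad M_i\delta_i^2\le\frac{6G^2}{q\tau_t}+16qb_t^2.$$

*Proof:* If $\tau_t=1$, the first bound follows from (18). Otherwise let $k=\tau_t-1$. The map $r\mapsto r/(1+r)$ is increasing and $1$-Lipschitz on $[0,\infty)$. Iterating (6) from the first pass of round $t-k$, and using the minimality in (3), gives

$$\frac1{M_i}\le\frac1{8q+qk}+\frac{\varepsilon_{t-k+1}+\dots+\varepsilon_t}{G}\le\frac1{q(8+k)}+\frac1{qk}\le\frac3{q\tau_t}.$$

Call a round *clipped* if $M_i=8q$ at its first pass. Round $1$ is clipped. Split $\Delta_{j,t}$ into the contributions of unclipped and clipped rounds. Let $\delta_i'$ and $\delta_i''$ be their norms in $L^2(\mu_{i-1})$, so that $\delta_i\le\delta_i'+\delta_i''$.

We show by induction that $\delta_i'\le G/M_i$, starting from $\delta_1'=0$. Since $\Delta_{i-1,t(i-1)}=0$, the unclipped drift up to round $t(i-1)$ has $L^2(\mu_{i-1})$ norm

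$$\sqrt{1-4/M_{i-1}}\ \delta_{i-1}'\le\frac{G}{M_{i-1}+1}.$$

If $i$ begins a clipped round, nothing is added, and this is at most $G/M_i$. Otherwise the norm increases by at most $\tilde\varepsilon_i$, and $G/(M_{i-1}+1)+\tilde\varepsilon_i=G/M_i$ by (6).

Next let $s\le t$ be a clipped round with first pass $i_s$, and let $k=i-i_s\ge q(t-s)$. The term $\varepsilon_s$ occurs in $\Delta_{j,t}$ only for $j<i_s$. Since $M_{i_s+l}\le8q+l$ for all $l\ge0$,

$$\mu_{i-1}\{j<i_s\}\le\exp\Big(-\sum_{l=0}^{k-1}\frac4{8q+l}\Big)\le\Big(\frac{8q}{8q+k}\Big)^4,\qquad M_i\le8q+k.$$

By the triangle inequality in $L^2$,

$$\sqrt{M_i}\,\delta_i''\le\sqrt{8q}\,b_t,\qquad\text{where } b_t=\sum_{s\le t}\varepsilon_s\Big(1+\frac{t-s}8\Big)^{-3/2}.$$

The kernel sums to at most $17$, so Young's convolution inequality gives $\sum_tb_t^2\le289V$. Finally, $M_i\delta_i^2\le2G^2/M_i+16qb_t^2$. ∎

### B.3. Two Bounds on the Iterates

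Let $s_0=0$, and let $s_j=(v_j-x_j)/4$ for $j\ge1$. By (8) and (10), $s_j-y_j\in\partial g(z_j)$. For $j=0$ this holds by (A2), and $y_0\in\partial f_0(x_0)$ as well. By (7) and (12),

$$p_i=(1-\alpha_i)p_{i-1}+\alpha_is_i=\mathbb E_{\mu_i}s_j.$$

Define

$$\ell_j(u)=\langle y_j,x_j-u\rangle+\langle s_j-y_j,z_j-u\rangle,\qquad \zeta_i=\mathbb E_{\mu_i}\ell_j(a_i).$$

Then, for every $u$,

$$\mathbb E_{\mu_i}\ell_j(u)=\zeta_i+\langle p_i,a_i-u\rangle. \tag{22}$$

Only the first $J=q(T-1)$ passes affect the decisions. From now on, sums over $i$ run from $1$ to $J$. Put

$$P=\sum_iM_i\|p_i\|^2,\qquad \Gamma=\sum_iM_i\|d_i\|^2,\qquad S_i=\mathbb E_{\mu_{i-1}}\|x_j-a_i\|^2.$$

**Lemma 2** *The iterates satisfy*

$$\sum_i\zeta_i\le-\frac P2+\frac\Gamma6+2G^2\sum_i\alpha_i,\qquad S_{J+1}+2\sum_i\frac{S_i}{M_i}\le7P+2\Gamma.$$

*Proof:* Using $x_i-a_i=-M_ip_i$ and completing a square,

$$\begin{aligned}\ell_i(a_i)&=-M_i\langle s_i,p_i\rangle+4\langle s_i-y_i,\,y_i-y_{i-1}\rangle\\&\le-M_i\langle s_i,p_i\rangle+2\|s_i\|^2+2\big(\|y_{i-1}\|^2-\|y_i\|^2\big).\end{aligned}$$

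Since $\alpha_iM_i=4$ and $p_i-\alpha_is_i=(1-\alpha_i)p_{i-1}$,

$$\alpha_i\big(-M_i\langle s_i,p_i\rangle+2\|s_i\|^2\big)=\frac{M_i}2\big((1-\alpha_i)^2\|p_{i-1}\|^2-\|p_i\|^2\big).$$

By (12) and (22),

$$\mathbb E_{\mu_{i-1}}\ell_j(a_i)=\zeta_{i-1}+\langle p_{i-1},p_{i-1}+d_{i-1}\rangle\le\zeta_{i-1}+\tfrac32\|p_{i-1}\|^2+\tfrac12\|d_{i-1}\|^2.$$

Let $Q_i=\zeta_i+\frac{M_i}2\|p_i\|^2$, so that $Q_0=0$. Combine the three displays. The coefficient of $\|p_{i-1}\|^2$ is $(1-\alpha_i)(M_i-1)/2$, and $M_i-1\le M_{i-1}$. Hence

$$Q_i\le(1-\alpha_i)\big(Q_{i-1}+\tfrac12\|d_{i-1}\|^2\big)+2\alpha_i\big(\|y_{i-1}\|^2-\|y_i\|^2\big).$$

Unrolling this recursion and applying (21) gives

$$Q_i\le2\alpha_iG^2+\frac12\sum_{j<i}\pi_{j,i}\|d_j\|^2.$$

Summing over $i$ and using (20) proves the first claim.

For the second claim, note that $\mathbb E_{\mu_i}\|x_j-a_i\|^2=(1-\alpha_i)S_i+4M_i\|p_i\|^2$. By Young's inequality and $M_i\ge8$,

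$$\begin{aligned}S_{i+1}&\le\Big(1+\frac{\alpha_i}2\Big)\big((1-\alpha_i)S_i+4M_i\|p_i\|^2\big)+\Big(1+\frac2{\alpha_i}\Big)\|p_i+d_i\|^2\\&\le\Big(1-\frac2{M_i}\Big)S_i+7M_i\|p_i\|^2+2M_i\|d_i\|^2.\end{aligned}$$

Sum over $i$ and use $S_1=0$. ∎

### B.4. Proof of Theorem 3

Let $u$ attain the minimum in (2). By convexity and (A1),

$$h_t(Z_t)\le\mathbb E_{\nu_t}\big[f_t(x_j)+g(z_j)\big]+G\big\|\mathbb E_{\nu_t}(z_j-x_j)\big\|.$$

For every point $\xi$, the subgradient inequalities give

$$f_t(x_j)-f_t(\xi)\le\langle y_j,x_j-\xi\rangle+\Delta_{j,t}\|x_j-\xi\|,\qquad g(z_j)-g(u)\le\langle s_j-y_j,z_j-u\rangle.$$

For every pass $i$ of round $t$, (19) and Cauchy–Schwarz give

$$\mathbb E_{\nu_t}\big[\Delta_{j,t}\|x_j-\xi\|\big]\le3\delta_i\big(\sqrt{S_i}+\|a_i-\xi\|\big).$$

Write $U_t=\mathbb E_{\nu_t}\ell_j(u)+G\|\mathbb E_{\nu_t}(z_j-x_j)\|$.

For $t<T$, take $\xi=\xi_i=a_i-M_id_i$. By (11), $Y_t+d_i\in\partial f_t(\xi_i)$, so $f_t(\xi_i)-f_t(u)\le\langle Y_t+d_i,\xi_i-u\rangle$. Adding this to the inequalities above yields

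$$h_t(Z_t)-h_t(u)\le U_t+\langle d_i,a_i-u\rangle-M_i\|d_i\|^2+3\delta_i\big(\sqrt{S_i}+M_i\|d_i\|\big). \tag{23}$$

For $t=T$, take $i=J+1$ and $\xi=u$ instead:

$$h_T(Z_T)-h_T(u)\le U_T+3\delta_{J+1}\big(\sqrt{S_{J+1}}+\|a_{J+1}-u\|\big). \tag{24}$$

Sum (23) over $i\le J$ and add $q$ times (24). The left side is $qR(T)$. Since $U_1=0$, (21) and (22) give

$$q\sum_{t=1}^TU_t\le\sum_i\big(\zeta_i+\langle p_i,a_i-u\rangle+8\alpha_iG^2\big).$$

By (12) and $M_i\ge8$, the inner products telescope:

$$\sum_i\langle p_i+d_i,a_i-u\rangle\le\frac{D^2}2-\frac{\|a_{J+1}-u\|^2}2+\frac{P+\Gamma}8.$$

We bound the terms containing $\delta$ by

$$3\delta_i\big(\sqrt{S_i}+M_i\|d_i\|\big)\le\frac{S_i}{10M_i}+\frac{M_i\|d_i\|^2}2+27M_i\delta_i^2,$$

$$3q\delta_{J+1}\big(\sqrt{S_{J+1}}+\|a_{J+1}-u\|\big)\le\frac{S_{J+1}}{20}+\frac{\|a_{J+1}-u\|^2}2+50q^2\delta_{J+1}^2.$$

Now apply Lemma 2. The total coefficients of $P$ and $\Gamma$ are, respectively,

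$$-\frac12+\frac18+\frac7{20}<0,\qquad -1+\frac16+\frac18+\frac1{10}+\frac12<0.$$

Dropping these terms and using $50q^2\le27qM_{J+1}$, we obtain

$$qR(T)\le\frac{D^2}2+40G^2\sum_i\frac1{M_i}+27\Big(\sum_iM_i\delta_i^2+qM_{J+1}\delta_{J+1}^2\Big).$$

By Lemma 1, the right side is at most

$$\frac{D^2}2+282\,G^2H+124848\,q^2V\le\frac{D^2}2+124848\,q^2W^2.$$

Undoing the scaling replaces $R(T)$ by $R(T)/(4\rho)$ and $W$ by $W/(4\rho)$, which proves (14). ∎

## C. Proofs of the Corollaries

By Theorems 1–3, it suffices to find the order of the largest $W$ in each class. The algorithm uses that value as $\overline W$.

*Corollary 1.* Take $\varepsilon_t=2G$ at the start of each interval after the first, and $\varepsilon_t=0$ at all other $t\ge2$. Then $\tau_t$ is the position of $t$ within its interval. With $S$ intervals of lengths $T_1,\dots,T_S$, we have $V=\Theta(G^2S)$ and $H=\Theta(\sum_k\log(eT_k))$. By concavity, the last sum is at most $S\log(eT/S)$, which is increasing in $S\le T$. Nearly equal lengths attain this order.

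*Corollary 2(a).* Here $\tau_t=\min\{t,K\}$ with $K=\lceil\sqrt{G/(q\varepsilon)}\,\rceil$, and $K=\infty$ if $\varepsilon=0$. Therefore

$$H=\Theta\big(\log T+T\min\{1,\sqrt{q\varepsilon/G}\}\big),\qquad V=\Theta(G^2+\varepsilon^2T).$$

Substitute these into (4). When $\varepsilon>G/q$, the term $\varepsilon^2T$ dominates both $(G/q)^2T$ and $(G/q)^{3/2}\varepsilon^{1/2}T$. So the stated formula covers both cases of the minimum.

*Corollary 2(b).* The lower bound follows from (a) with $\varepsilon=\sqrt{\overline V/T}$. For the upper bound, let $\Sigma=\sum_t\varepsilon_t\le\sqrt{2\overline VT}$. The family $\mathcal I$ has at most $\min\{T/K,\ qK\Sigma/G\}$ intervals of length $K$. Summing over dyadic $K$ gives $N\le4\sqrt{qT\Sigma/G}$. By (15),

$$\frac{G^2H}{q^2}=O\big((G/q)^{3/2}\,\overline V^{1/4}\,T^{3/4}\big).$$

Together with $V\le2\overline V$, this gives the claim. ∎

## References

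- Aggarwal, V. Sharp oracle-regret tradeoffs for projection-free online convex optimization. arXiv:2610.00254, 2026.
- Campolongo, N. and Orabona, F. Temporal variability in implicit online learning. *NeurIPS*, 2020.
- Chiang, C.-K., Yang, T., Lee, C.-J., Mahdavi, M., Lu, C.-J., Jin, R., and Zhu, S. Online optimization with gradual variations. *COLT*, 2012.
- Davis, D. and Yin, W. Convergence rate analysis of several splitting schemes. In *Splitting Methods in Communication, Imaging, Science, and Engineering*, 2016.
- Halpern, B. Fixed points of nonexpanding maps. *Bull. Amer. Math. Soc.*, 1967.
- He, B. and Yuan, X. On the $O(1/n)$ convergence rate of the Douglas–Rachford alternating direction method. *SIAM J. Numer. Anal.*, 2012.
- Rakhlin, A. and Sridharan, K. Online learning with predictable sequences. *COLT*, 2013.
- Simonetto, A. Time-varying convex optimization via time-varying averaged operators. arXiv:1704.07338, 2017.
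- Sinha, M. Lower bounds for linear-oracle online learning. arXiv:2609.38375, 2026.
- Wang, H. and Banerjee, A. Online alternating direction method. *ICML*, 2012. Longer version: arXiv:1306.3721, 2013.
- Woodworth, B. and Srebro, N. Tight complexity bounds for optimizing composite objectives. *NIPS*, 2016.
- Zattoni Scroccaro, P., Sharifi Kolarijani, A., and Mohajerin Esfahani, P. Adaptive composite online optimization: predictions in static and dynamic environments. arXiv:2205.00446, 2022.
- Zhang, Y., Xiao, Z., Wu, J., and Zhang, L. Online alternating direction method of multipliers for online composite optimization. arXiv:1904.02862, 2019.
- Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
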